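# An exponential lower bound for the projective Newton method on random polynomial systems of fixed degree $d\ge 3$

Claude

*Autonomous unpublished manuscript*

We consider $n$ independent Kostlan forms of a fixed degree $d\ge3$ in $n+1$ real or complex variables. We prove that, for large $n$ and with probability at least $1-e^{-cn}$, the projective Newton iteration started at a prescribed point meets no approximate zero during its first $e^{cn}$ steps. More generally, for most systems and for every set of exponentially small measure, most orbits avoid that set for an exponential time. The same holds with any constant damping factor. Over the complex field this gives an exponential separation between Newton's method and the classical homotopy method.

**Keywords:** Newton method, approximate zero, random polynomial system, homotopy, lower bound.

**AMS subject classification:** 65H10, 65Y20.

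## 0. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$ and let $\beta=\dim_{\mathbb R}\mathbb K$. We study the Kostlan system $P(x)=0$, where $P=(P_1,\dots,P_n)$,

$$P_i(x)=\sum_{|\alpha|=d}\binom d\alpha^{1/2}g_{i\alpha}x^\alpha,\qquad x\in\mathbb K^{n+1},$$

and the $g_{i\alpha}$ are independent standard Gaussian variables in $\mathbb K$.

Points of $\mathbb P=\mathbb P(\mathbb K^{n+1})$ are represented by unit vectors, and their distance is the angle between the corresponding lines. The inner product $\langle\cdot,\cdot\rangle$ is linear in its first argument. Integrals over $\mathbb P$, the norms $\|\cdot\|_q$ and the measure $|A|$ of a set refer to the uniform probability. For $0<\omega\le1$ we define the map

$$N(x)=x-\omega\,\big(DP(x)|_{x^\perp}\big)^{-1}P(x)\in\mathbb P .$$

For $\omega=1$ this is Shub's projective Newton operator [14]. A point $x_0$ is an *approximate zero* if its iterates for $\omega=1$ satisfy $\operatorname{dist}(x_t,\xi)\le2^{1-2^t}\operatorname{dist}(x_0,\xi)$ for some zero $\xi$ and all $t$. Arithmetic is exact.

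**Main theorem**

Fix $d\ge3$ and $0<\omega\le1$.

(1) For each $\delta>0$ there is $c>0$ such that, for all sufficiently large $n$, the following holds with probability at least $1-e^{-cn}$. Every Borel set $A\subset\mathbb P$ with $|A|\le e^{-\delta n}$ satisfies

$$\big|\{x:\ N^t(x)\in A\text{ for some }0\le t\le e^{cn}\}\big|\le e^{-cn}.$$

(2) For each $0<\epsilon<1$ there is $c>0$ with the following property. Let $n$ be sufficiently large and let $x_0\in\mathbb P$ be fixed. With probability at least $1-e^{-cn}$, none of the points $x_t=N^t(x_0)$, $0\le t\le e^{cn}$, is an approximate zero, and all of them satisfy

$$|\langle x_t,x_{t+1}\rangle|\le\epsilon,\qquad \big|\,\|P(x_t)\|^2-n\big|\le\epsilon n,\qquad \sin\operatorname{dist}(x_t,\xi)\ge\frac{1-\epsilon}{\sqrt d}$$

for every zero $\xi\in\mathbb P$ of $P$.

The set $A$ in part (1) may depend on $P$. The constant $c$ given by the proof is small. The theorem does not cover $d=2$, unequal or growing degrees, a damping factor that is adaptive or depends on $n$, or the iteration in a fixed affine chart. It says nothing about convergence after time $e^{cn}$.

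The question comes from the theory of point estimates. Yakoubsohn [19] proved that Newton's method converges when certain ratios, computed at the initial point, are bounded by powers of a universal constant $h_0=0.162434\ldots$. Like Smale's $\alpha$-test [16], this criterion recognizes a good initial point but does not find one. In [19] such points are to be supplied by an exclusion algorithm or by a finely discretized homotopy. Homotopies also underlie the solution of Smale's 17th problem [17,2,5,8]. One may ask whether this machinery is needed for a typical system, since the Newton sequence might wander for a moderate time and then reach a good point by itself.

In one complex variable, unmodified Newton iteration is a serious global method. It is not generally convergent [10], but there are small universal sets of starting points [7] and polynomial bounds on the number of iterations for random polynomials [3]. In several variables, the global results known to us concern special systems [6,12]. The lower bounds of Montanari and Subag [11] for random systems concern Lipschitz algorithms, whereas a Newton step inverts a possibly singular matrix. We know of no earlier superpolynomial lower bound for Newton's method on random systems.

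The difficulty is that $P$ has only $O(n^{d+1})$ coefficients, and each step examines $n(n+1)$ linear combinations of them. An argument using fresh randomness at every step must therefore stop after polynomially many steps. We use randomness only for blocks of a bounded number $K$ of steps, following at most four orbits at once. This yields two inequalities for the action of $N^K$ on polynomial densities, which can be iterated with $P$ fixed.

The scheme is in the spirit of Lasota and Yorke [9]. Estimating densities of volume-expanding maps through pairs of orbits is an idea found in Tsujii [18]. We also use the Kac–Rice formula [1] and successive Gaussian conditioning as in [4].

Section 1 contains the tools. Sections 2 (short orbits), 3 (dispersion) and 4 (regularity) treat one block. Section 5 (stability) proves part (1). Section 6 proves part (2) and compares Newton's method with the homotopy method.

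## 1. Preliminary lemmas

Until the end of section 4, the positive constants $c,C$ depend only on $d$ and $\omega$, unless stated otherwise. The integer $K$ is sufficiently large in terms of $d,\omega$ and will be fixed in section 5. The dimension $n$ is sufficiently large in terms of $K$, and the exponent in $n^{O(1)}$ may depend on $K$. We set

$$R=4(K+1),\qquad \nu=\beta(n-R)/2,\qquad \gamma=1-\omega^2/d .$$

We write $a(x,V)$ for the squared distance from a vector $x$ to a subspace $V$, and $[x_0,\dots,x_k]$ for a linear span. The Gram determinant $\Gamma(x_0,\dots,x_k)$ is the product of the squared distances of the vectors to the spans of their predecessors, in any order. For a unit vector $x\notin V$, the linear form *attached to* $(x,V)$ is the unit form $\psi$ which vanishes on $V$ and satisfies $\psi(x)=a(x,V)^{1/2}$.

Forms carry the Bombieri–Weyl norm. It is invariant under isometries and submultiplicative, and the monomials are orthogonal, with $\|X^\alpha\|^2=\binom d\alpha^{-1}$. On forms $F$ of degree $d$ we define the functional

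$$\ell_{x,y}(F)=d^{-1/2}\big(DF(x)y-(d-\omega)\langle y,x\rangle F(x)\big).$$

For unit vectors $x,y$ we have $\|\ell_{x,y}\|^2=1-\gamma|\langle x,y\rangle|^2$. Define the $n\times(n+1)$ matrix $L(x)$ by $L(x)y=(\ell_{x,y}(P_i))_i$. Knowing $L(x)$ is equivalent to knowing $P(x)$ and $DP(x)$, and Euler's identity gives

$$N(x)=\ker L(x).$$

We use this formula wherever $L(x)$ has rank $n$. With $y=N(x)$ and $u\in x^\perp$, differentiation gives $L(x)DN(x)u=-B(x)u$, where

$$\sqrt d\,B(x)u=D^2P(x)(u,y)-(d-\omega)\big(\langle y,x\rangle DP(x)u+\langle y,u\rangle P(x)\big).\tag{1}$$

The map $B(x)$ is $\mathbb R$-linear. Singularity of $DP(x)|_{x^\perp}$ or of $B(x)$ is a proper algebraic condition on $(P,x)$. Hence, almost surely, $N$ is a local diffeomorphism outside a null set, almost every orbit is defined forever, and the push-forward $N_*$ is a contraction of $L^1(\mathbb P)$.

If $E$ is a space of functionals, $a(\ell,E)$ is the supremum of $|\ell(F)|^2/\|F\|^2$ over the forms annihilated by $E$. It is also the conditional variance of $\ell(P_i)$ given the values of $E$ on $P_i$. Let $E(V)$ be the space of functionals which depend only on the restriction $F|_V$. It contains $\ell_{x,y}$ whenever $x,y\in V$.

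**Lemma 1.1**

Let $x,y$ be unit vectors and let $V,V'$ be subspaces.

(1) If $x\in V'$, then $a\big(\ell_{x,y},E(V)+E(V')\big)\ge a(x,V)\,a(y,V')$. In particular $a(\ell_{x,y},E(V'))\ge a(y,V')$.

(2) There are constants $0<\tau,\kappa\le1/2$ such that, if $y\in V$, $|\langle x,y\rangle|^2\le\tau$ and $a=a(x,V)$, then

$$a(\ell_{x,y},E(V))\ge a\,e^{\kappa(1-a)}.$$

*Proof*

(1) We may suppose the right-hand side positive. Let $\psi,\psi'$ be attached to $(x,V)$ and $(y,V')$, and let $F=\psi\psi'\langle\cdot,x\rangle^{d-2}$. This form vanishes on $V$ and on $V'$, and $\ell_{x,y}(F)=d^{-1/2}\psi(x)\psi'(y)$.

Choose coordinates with $x=e_0$ and put $a=a(x,V)$. Then $\psi=\sqrt a\,X_0+\sqrt{1-a}\,\psi''$, where $\psi'$ and $\psi''$ are unit forms not involving $X_0$. Since $d\ge3$,

$$\|F\|^2\le \frac ad+(1-a)\binom d2^{-1}\le\frac1d .$$

(2) Let $\pi$ be the orthogonal projector on $V$. Put $u=1-a$ and $\rho=\langle y,x\rangle$, so that $|\rho|^2\le u$. The case $u=0$ is immediate. Otherwise write $\pi x=\sqrt u\,\hat x$ and $y=u^{-1/2}\rho\,\hat x+y'$ with $y'\perp\hat x$. The projection of $\ell_{x,y}$ on $E(V)$ is

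$$F\mapsto\ell_{x,y}(F\circ\pi)=d^{-1/2}u^{(d-1)/2}\Big(DF(\hat x)y'+u^{-1/2}\rho\,\big(d-(d-\omega)u\big)F(\hat x)\Big).$$

Subtracting its squared norm from $\|\ell_{x,y}\|^2$ gives

$$a(\ell_{x,y},E(V))=1-u^{d-1}-|\rho|^2v(u),\qquad v(u)=\gamma-u^{d-2}\Big(1-\frac{(d-(d-\omega)u)^2}{d}\Big).$$

We have $v(1)=0$ and, because $d\ge3$, $v(0)=\gamma$. Thus $v(u)=(1-u)(\gamma+uv_1(u))$ for a polynomial $v_1$. The last display is therefore at least $a(1+u-\gamma u-C\tau u)$. For small $\tau$ this is at least $a(1+(1-\gamma)u/2)$, and we take $\kappa=(1-\gamma)/4$. □

**Lemma 1.2**

Condition on the matrices $L(z)$ at finitely many points $z\in V$, and let $a=a(x,V)>0$. The rows of $L(x)$ are then independent Gaussian vectors with a common covariance. For every unit $y$, the variance $\sigma^2$ of a coordinate of $L(x)y$ satisfies

$$\max\big(ca^d,\ 1-\gamma|\langle x,y\rangle|^2-C\sqrt{1-a}\big)\le\sigma^2\le1 .$$

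*Proof*

Let $\psi$ be attached to $(x,V)$. For any linear form $\psi'$, the form $\psi^{d-1}\psi'$ vanishes to second order on $V$, and

$$\ell_{x,y}(\psi^{d-1}\psi')=d^{-1/2}a^{(d-1)/2}\,\psi'\big(y+\eta(y)x\big),\qquad \eta(y)=\frac{(d-1)\psi(y)}{\sqrt a}-(d-\omega)\langle y,x\rangle .$$

Since $1+\eta(x)=\omega$, the map $y\mapsto y+\eta(y)x$ has the inverse $y\mapsto y-\eta(y)x/\omega$, of norm at most $C/\sqrt a$. This proves the first lower bound.

The functional $\ell_{x,y}$ attains its norm on a multiple of a form $\langle\cdot,x\rangle^{d-1}\psi'$ with $\|\psi'\|=1$. Such a form has norm at least $d^{-1/2}$. Replacing $\langle\cdot,x\rangle$ by $\psi$ changes it by at most $C\sqrt{1-a}$, which proves the second lower bound. □

The lemma remains valid when each point is chosen as a function of the matrices already observed and of independent randomness. Indeed, by induction, the conditional law of $P$ is the standard Gaussian law on the affine subspace defined by the observations.

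A *chain of length $k$* is a sequence $x_0,\dots,x_k$ with $x_{t+1}=N(x_t)$. Its *functionals* are the $\ell_{x_t,x_{t+1}}$, $t<k$.

**Lemma 1.3**

Consider chains with at most $R$ points in all. Suppose that their initial points $x_0^i$ have density $w$ and are independent of each other and of $P$. Then the points are almost surely linearly independent, and their joint density is at most

$$n^{O(1)}\,\Delta^{-\beta n/2}\prod_iw(x_0^i),$$

where $\Delta$ is the Gram determinant of all their functionals.

*Proof*

This is a Kac–Rice bound. Parametrizing an $n\times(n+1)$ matrix by its kernel $y$ and its restriction to $y^\perp$ gives

$$\int f(L)\,dL=c_n\int_{\mathbb P}dy\int_{Ly=0}f(L)\det(LL^*)^{\beta/2}\,dL.\tag{2}$$

Taking for $f$ the standard Gaussian density shows that $c_n\,g_0\,\mathbb E|\det G|^\beta=1$. Here $G$ is a standard Gaussian $n\times n$ matrix and $g_0$ is the standard Gaussian density of $\mathbb K^n$ at $0$.

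Reveal the matrices $L_1,\dots,L_s$ used by the chains one at a time. By lemma 1.2 and (2), each matrix and each new point has a conditional density, so the points remain linearly independent. Given the initial points, the joint density of the matrices is the Gaussian density for deterministic points, evaluated at the points which the matrices determine. Applying (2) to each matrix, we find that the density of their kernels $y_j$ is

$$\Delta^{-\beta n/2}\ \frac{\mathbb E\big[\prod_j\det(L_jL_j^*)^{\beta/2}\ \big|\ L_jy_j=0\text{ for all }j\big]}{(\mathbb E|\det G|^\beta)^s},$$

where the expectation is taken with all points deterministic.

Under this conditioning, $L_j|_{y_j^\perp}$ has the law of $G\Sigma_j^{1/2}$ with $\Sigma_j\preceq I$. By Hölder's inequality the numerator is at most $\mathbb E|\det G|^{\beta s}$. The variable $|\det G|^2$ is a product of independent gamma variables of shapes $\beta j/2$, $1\le j\le n$. Hence the quotient is at most $\prod_{j\le n}(1+O_R(1/j))=n^{O(1)}$. □

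**Lemma 1.4**

If $\dim V\le R$, then $\int a(x,V)^{-\nu}dx\le n^{O(1)}$.

*Proof*

For $k=\dim V\ge1$, the variable $a(x,V)$ has the beta law with parameters $\beta(n+1-k)/2$ and $\beta k/2$. The integral equals $\mathrm B\big(\tfrac{\beta(R+1-k)}2,\tfrac{\beta k}2\big)/\mathrm B\big(\tfrac{\beta(n+1-k)}2,\tfrac{\beta k}2\big)$. □

The next lemma adapts a standard argument, see [13].

**Lemma 1.5**

Let $B=B_0+G$ act on $\mathbb K^n$. Suppose that $B_0$ is deterministic and $\mathbb R$-linear, and that $G$ is a matrix over $\mathbb K$ with independent centered Gaussian rows of covariance at least $cI$. For $\Lambda\ge1$ and $0<\epsilon\le1/n$,

$$\Pr\big(\sigma_{\min}(B)\le\epsilon,\ \|B\|\le\Lambda\big)\le Cn^2\Lambda\epsilon .$$

*Proof*

The real determinant of $B$ is a nonzero polynomial in $G$, so $B$ is almost surely invertible. If $\|B^{-1}\|\ge1/\epsilon$, there are an index $i$ and a unit vector $u$ such that $(Bu)_j=0$ for $j\ne i$ and $|(Bu)_i|\le\sqrt n\,\epsilon$. The rows $j\neq i$ confine $u$ to a real subspace of dimension $\beta$. Condition on these rows.

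If $\beta=1$, the probability is at most $C\sqrt n\,\epsilon$. If $\beta=2$, take a net of mesh $\sqrt n\,\epsilon/\Lambda$ in the unit circle of this subspace. It has at most $C\Lambda/(\sqrt n\,\epsilon)$ points, and each satisfies $|(Bu)_i|\le2\sqrt n\,\epsilon$ with probability at most $Cn\epsilon^2$. Now sum over $i$. □

We regard real functions on $\mathbb P$ as functions on the unit sphere of $\mathbb R^{\beta(n+1)}$. Let $\Pi_j$ be the projector on the spherical harmonics of degree $j$, and let $T_\lambda=\sum_j\lambda^j\Pi_j$ be the Poisson operator. For $0\le\lambda<1$ its kernel on $\mathbb P$ is symmetric and nonnegative, has integral $1$ in each variable, and is at most $2(1-\lambda)^{-3n}$.

**Lemma 1.6**

(1) If $f$ is Lipschitz, then $\|f-T_{1-r}f\|_1\le3\sqrt r\,\|\nabla f\|_1$.

(2) If $f$ has degree at most $D$, $1\le q\le\infty$ and $0<s\le1/2$, then $\|T_{1-s}^{-1}f\|_q\le e^{2D\sqrt s}\|f\|_q$.

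(3) Let $f$ be continuous. Suppose that its restriction to each great circle extends holomorphically to the strip $|\operatorname{Im}t|<b$, with modulus at most $\Lambda$. Then $\|\Pi_jf\|_\infty\le\Lambda e^{Cn-bj/2}$, where $C$ depends only on $b$.

*Proof*

(1) The operator $T_{1-r}$ averages over geodesic displacements in a uniform direction, by an angle $\theta$ with $\mathbb E\cos\theta=1-r$. So $\mathbb E\theta\le3\sqrt r$. Integrate $|\nabla f|$ along these geodesics.

(2) The polynomial $\lambda\mapsto T_\lambda f$ has degree at most $D$, and its $L^q$ norm is at most $\|f\|_q$ on $[-1,1]$. By duality and Chebyshev's extremal property, its norm at $1/(1-s)$ is at most $\exp(D\operatorname{arccosh}\frac1{1-s})\|f\|_q$.

(3) Fix $y$. The mean of $f$ over the points at angle $t$ from $y$ is $\sum_ic_i\cos it$, with $|c_i|\le2\Lambda e^{-bi}$. The terms with $i<j$ are polynomials of degree less than $j$ on the sphere, so they do not contribute to $\Pi_jf(y)$. The kernel of $\Pi_j$ is bounded by the rank of $\Pi_j$, which is at most $e^{bj/2}(1-e^{-b/2})^{-\beta(n+1)}$. Sum over $i\ge j$. □

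**Lemma 1.7**

Let $L$ be an $n\times(n+1)$ Gaussian matrix with mean $L_0$ and independent rows of common covariance $\Sigma$, where $\sigma I\preceq\Sigma\preceq I$. Let $\varphi$ be the density of $\ker L$, and let $\epsilon>0$. Then $\varphi$ satisfies the hypothesis of lemma 1.6(3) with $\Lambda=\exp(Cn+\epsilon\|L_0\|^2)$. The constants $b$ and $C$ depend only on $\sigma$ and $\epsilon$, and matrix norms are operator norms.

*Proof*

A great circle through $y$ can be written $U(t)y$, where $U(t)=I+(\cos t-1)\pi+(\sin t)X$. Here $\pi$ projects on a $\mathbb K$-plane, and $X$ is a skew-adjoint isometry of this plane, extended by zero. If $g$ is the density of $L$, then (2) gives

$$\varphi(U(t)y)=c_n\int_{Ly=0}g(LU(-t))\det(LL^*)^{\beta/2}\,dL .$$

The function $\log g(LU(-t))-\log g(L)$ is a trigonometric polynomial of degree two which vanishes at $0$. Since $U(t)-I$ has rank at most two, its coefficients are bounded by $C(\|L\|^2+\|L_0\|^2)$. For complex $|t|\le b\le1$, the integral is therefore bounded in modulus by

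$$\frac{\sigma^{-\beta n/2}}{\mathbb E|\det G|^\beta}\ \mathbb E\Big[\|L\|^{\beta n}e^{Cb(\|L\|^2+\|L_0\|^2)}\ \Big|\ Ly=0\Big].$$

We have $\mathbb E|\det G|^\beta\ge(cn)^{\beta n/2}$ and $(\|L\|^2/n)^{\beta n/2}\le e^{C_bn+b\|L\|^2}$. Given $Ly=0$, the mean of $L$ has norm at most $C\|L_0\|$, and its centered part $L'$ satisfies $\mathbb Ee^{c\|L'\|^2}\le e^{Cn}$. For small $b$ this gives both the holomorphic extension and the bound. The point $y$ on the circle was arbitrary. □

## 2. Short orbits

We call a chain of length $k\le K$ *regular* if

$$\Gamma(x_0,\dots,x_{k-1})\ge1-K^{-5}\qquad\text{and}\qquad|\langle x_{k-1},x_k\rangle|^2\le\tau .$$

Since $K^{-5}\le\tau$, every consecutive pair of a regular chain satisfies the overlap condition of lemma 1.1(2).

**Proposition 2.1**

If $x_0$ is uniform and independent of $P$, then

$$\Pr\big(\Gamma(x_0,\dots,x_K)<1-K^{-5}\big)\le e^{-cK^{-5}n}.$$

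*Proof*

Let $k$ be the first index with $\Gamma:=\Gamma(x_0,\dots,x_k)<1-K^{-5}$. Let $\Delta$ be the Gram determinant of the first $k$ functionals, and put $\rho=|\langle x_{k-1},x_k\rangle|$. Apply lemma 1.1(1) to the first $k-1$ functionals and lemma 1.2 to the last one:

$$\Delta\ge\Gamma(x_0,\dots,x_{k-1})\big(1-\gamma\rho^2-CK^{-5/2}\big)\ge c.\tag{3}$$

We claim that $\Delta\ge e^{\kappa K^{-5}}\Gamma$. If $\rho^2>\tau$, this follows from (3), because $\Gamma\le\Gamma(x_0,\dots,x_{k-1})(1-\rho^2)$. If $\rho^2\le\tau$, take the functionals in reverse order and put $a_t=a(x_t,[x_{t+1},\dots,x_k])$. Lemma 1.1(2) gives $\Delta\ge\Gamma\exp(\kappa\sum(1-a_t))$, and $\sum(1-a_t)\ge1-\prod a_t>K^{-5}$. This proves the claim.

Consequently $\Delta^{-\beta n/2}\le C^Re^{-\kappa K^{-5}\nu}\Gamma^{-\nu}$. Integrate using lemmas 1.3 and 1.4, and sum over $k$. □

For the rest of this section and in the next one, we consider $p\le4$ chains of the same length $k\le K$. Their initial points are as in lemma 1.3, with a density $w\le e^{\sqrt K\,n}$. We denote by $\Gamma_*$ the Gram determinant of all their points.

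**Proposition 2.2**

For all $0<\zeta\le1/n$,

$$\Pr\big(\text{all chains are regular and }\Gamma_*<\zeta^{4K^2}\big)\le\zeta^{n/4}.$$

*Proof*

List the points chain after chain. In each chain, give $x_t$ the threshold $\theta_t=\zeta^{t+1}$ if $t<k$, and give $x_k$ the threshold $\theta_k=\zeta^{dk+1}$. The product of all thresholds is at least $\zeta^{4K^2}$. So there is a first point, say $x_t$, whose squared distance to the span of its predecessors in the list is below its threshold. Fix its position in the list. Given its predecessors, lemma 1.4 confines it to a set of measure at most $n^{O(1)}\theta_t^\nu$.

If $t=0$, the probability is at most $n^{O(1)}e^{\sqrt K n}\zeta^\nu$.

If $t\ge1$, the functional $\ell_{x_{t-1},x_t}$ is at squared distance at least $c\theta_t/\zeta$ from the span of the earlier functionals. For $t=k$ this is lemma 1.2. For $t<k$ it follows from regularity and lemma 1.1(1), with $V$ the span of the earlier chains and $V'=[x_0,\dots,x_{t-1}]$.

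By lemma 1.1(1), the Gram determinant of the earlier functionals is at least the product of the squared distances belonging to the earlier non-initial points. This product is at least $\zeta^{4K^2}$. We apply lemma 1.3 to the points up to $x_t$, and then lemma 1.4, using $\beta n/2\le\nu+R$. The probability is at most

$$n^{O(1)}\,\zeta^{-4K^2R}\,\theta_t^{-R}\,(\zeta/c)^{\beta n/2}.$$

Both bounds are at most $\zeta^{n/3}$ for large $n$, uniformly in $\zeta\le1/n$. There are at most $R$ positions. □

## 3. Dispersion

Let $x_0,\dots,x_K$ be the last of the $p$ chains, and let $W$ be the span of the others. We call this chain *exceptional* if

$$a\big(x_{K-1},\,W+[x_0,\dots,x_{K-2}]\big)\le\tfrac12\qquad\text{or}\qquad|\langle x_{K-1},x_K\rangle|^2\ge\tfrac\tau2 .$$

Put $c_0=\kappa\tau/8$.

**Proposition 3.1**

Suppose that $k=K$ or that $w=1$. Restricted to the event that all chains are regular and $\Gamma_*\ge\zeta^{4K^2}$, the joint law of the $p$ endpoints has a density bounded by

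$$\zeta^{-CK^3}e^{CK^{-6}n}.$$

If $k=K$ and we also require the last chain to be exceptional, this bound may be multiplied by $e^{-c_0n}$.

*Proof*

The determinant of lemma 1.3 is a product over the chains. The factor $\Delta$ belonging to a chain is the Gram determinant of its functionals modulo those of the earlier chains. We integrate out the chains from the last to the first. It thus suffices to bound

$$\int w(x_0)\,\Delta^{-\beta n/2}\,dx_0\cdots dx_{k-1}\tag{4}$$

over the relevant set, uniformly in the endpoint $x_k$ and in the span $W$ of the earlier chains.

For $-1\le t\le k-2$, order the points as

$$x_k;\qquad x_0,\dots,x_t;\qquad x_{k-1},\dots,x_{t+1}.$$

Let $a_s^{(t)}$ be the squared distance from $x_s$ to the span of $W$ and of its predecessors in this order. Set

$$a_s=a_s^{(-1)},\qquad G_t=\sum_{s=t+1}^{k-1}(1-a_s^{(t)}),\qquad b_t=a(x_{t+1},[x_0,\dots,x_t]).$$

Taking all the functionals in reverse order, lemma 1.1(2) gives

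$$\Delta\ge e^{\kappa G_{-1}}\prod_{s=0}^{k-1}a_s.\tag{5}$$

For $t\ge0$, take first the functionals ending at $x_1,\dots,x_t$ and use lemma 1.1(1). Take next those starting at $x_{k-1},\dots,x_{t+1}$ and use lemma 1.1(2). Only $\ell_{x_t,x_{t+1}}$ remains. All the other functionals, including those of the earlier chains, belong to

$$E(W+[x_{t+1},\dots,x_k])+E([x_0,\dots,x_t]).$$

One more application of lemma 1.1(1) gives

$$\Delta\ge a_tb_t\,e^{\kappa G_t}\prod_{s=1}^{k-1}a_s^{(t)}.\tag{6}$$

The products in (5) and (6) are at least $\Gamma_*$. So we may replace their exponent $-\beta n/2$ by $-\nu$, at the cost of a factor $\zeta^{-CK^3}$. If $w=1$, then (5) and lemma 1.4 finish the proof.

Now let $k=K$. By regularity, $\prod_{t=0}^{K-2}b_t\ge1-K^{-5}$. Hence at least $K/3$ indices $t\le K-2$ satisfy $\log(1/b_t)\le4K^{-6}$. Call them good. Put $U_t=\sum_{s=t+1}^{K-1}(1-a_s)$, so that $U_t\le G_t$. There are two cases.

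*Some good $t$ satisfies $\log(1/a_t)\le\kappa U_t/2+K^{-6}$.* Then the factor before the product in (6) is at least $\exp(\kappa G_t/2-5K^{-6})$.

*No good $t$ does.* Then at every good index

$$U_{t-1}-U_t=1-a_t\ge c\min(1,U_t+K^{-6}).$$

As $t$ decreases, $U_t+K^{-6}$ reaches $1$ after at most $C\log K$ good indices, and then gains at least $c$ at each further one. Thus $G_{-1}=U_{-1}\ge cK$. In (5), this gain outweighs the bound $e^{\sqrt Kn}$ on $w$.

In both cases the integrand of (4) is at most

$$\zeta^{-CK^3}\Big(e^{-n}\prod_{s=0}^{K-1}a_s^{-\nu}+\sum_{t=0}^{K-2}e^{5K^{-6}n-\kappa G_tn/4}\,w(x_0)\prod_{s=1}^{K-1}(a_s^{(t)})^{-\nu}\Big).$$

Use $G_t\ge0$ and integrate each term in the reverse of its own order. Lemma 1.4 and $\int w=1$ give the first assertion.

For the second, it is enough to show that $G_t\ge\tau/2$ for every $t$ when the chain is exceptional. If $|\langle x_{K-1},x_K\rangle|^2\ge\tau/2$, the term $s=K-1$ suffices. In the other case, note that $\prod_{s=t+1}^{K-1}a_s^{(t)}$ is the Gram determinant of $x_{t+1},\dots,x_{K-1}$ modulo $W+[x_K,x_0,\dots,x_t]$. Computing it with $x_{K-1}$ last shows that it is at most $1/2$. Hence $G_t\ge1/2$. □

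Let $\Omega_k$ be the set of points whose chain of length $k$ is regular. We introduce

$$\mathcal N_kf=N_*^k(\mathbf 1_{\Omega_k}f),\qquad r=e^{-K^{-7/2}n},\qquad S=T_{1-r},\qquad T=T_{1-K^{-12}}.$$

The kernel $T(x,y)$ of $T$ is at most $2K^{36n}\le e^{\sqrt Kn}$.

**Corollary 3.2**

(1) The kernel $\mathcal K$ of $T\mathcal N_KT$ satisfies $\mathbb E\,\mathcal K(x,y)^4\le e^{CK^{-6}n}$ for all $x,y$.

(2) For $1\le k\le K$ we have $\mathbb E\|S\mathcal N_k1\|_2^2\le e^{Cn/\sqrt K}$.

*Proof*

(1) Take four chains with $w=T(x,\cdot)$. The quantity to be bounded is the expectation of $\prod_iT(x_K^i,y)$ on the event that all four are regular. Propositions 2.2 and 3.1 with $\zeta=1/n$ bound it by $n^{-n/4}e^{4\sqrt Kn}+n^{CK^3}e^{CK^{-6}n}$.

(2) Take two chains with $w=1$ and evaluate the kernel of $S^2$ at their endpoints. The same propositions with $\zeta=r^{16}$ give the bound $2r^n+r^{-16CK^3}e^{CK^{-6}n}$. □

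## 4. Regularity

We first show that a block of $K$ steps, followed by the very fine smoothing $S$, leaves almost no harmonics of high degree.

**Proposition 4.1**

There is an integer $M$, depending only on $d$ and $\omega$, such that the projector $\Pi=\sum_{j\le Mn}\Pi_j$ satisfies

$$\mathbb E\big\|(I-\Pi)S\mathcal N_KT(x,\cdot)\big\|_2^2\le e^{-c_0n/2}\qquad\text{for all }x .$$

*Proof*

Put $m=\lfloor c_0n/4\rfloor$ and $H=(I-T_\mu)^m$, where $\mu=e^{-1/(Mn)}$. The eigenvalue of $H$ in degree $j$ is nonnegative and at most $(j/Mn)^m$. It is at least $2^{-m}$ when $j>Mn$. The kernel $h$ of $SHS$ satisfies

$$\int|h(y,y')|\,dy\le2^m,\qquad|h|\le2^{m+1}r^{-3n}.$$

Take two chains of length $K$ with $w=T(x,\cdot)$, first $(x'_t)$ and then $(x_t)$. Let $\mathcal R$ be the event that both are regular. The expectation in the statement is at most

$$2^m\,\mathbb E\big[\mathbf 1_{\mathcal R}\,h(x_K,x'_K)\big].\tag{7}$$

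Let $\mathcal F$ be generated by the initial points and by all the matrices used by the chains, except $L(x_{K-1})$. Let $\mathcal G\in\mathcal F$ be the event that the first chain is regular, that $\Gamma(x_0,\dots,x_{K-1})\ge1-K^{-5}$, and that

$$a\big(x_{K-1},[x'_0,\dots,x'_K,x_0,\dots,x_{K-2}]\big)>\tfrac12 .$$

On $\mathcal G$, lemma 1.2 allows us to apply lemma 1.7 to $L(x_{K-1})$ given $\mathcal F$, with $\sigma$ independent of $K$.

We must control the conditional mean $L_0$. Evaluating the symmetric multilinear map of $P$ on unit vectors, and pairing with a unit vector, gives Gaussian variables of variance at most one. The norm of this map is at most twice their maximum over a net with $e^{Cn}$ elements. Therefore $\mathbb E\exp(c\sup_z\|L(z)\|^2)\le e^{Cn}$, and Jensen's inequality gives $\mathbb Ee^{c\|L_0\|^2}\le e^{Cn}$. So on $\mathcal G$ the conditional density $\varphi$ of $x_K$ satisfies the hypothesis of lemma 1.6(3), with a constant $b$ and a random bound $\Lambda$ such that

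$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda]\le e^{C_1n}.$$

Next we replace the last condition of regularity by a polynomial. Let $\chi(y)$ be the probability that a binomial variable with parameters $J$ and $|\langle x_{K-1},y\rangle|^2$ is at most $3\tau J/4$, where $J=\lceil8(C_1+1)n/\tau^2\rceil$. Let $\mathcal X$ be the event that the second chain is exceptional. Hoeffding's inequality gives

$$\big|\mathbf 1_{\mathcal R}-\mathbf 1_{\mathcal G}\chi(x_K)\big|\le\mathbf 1_{\mathcal R\cap\mathcal X}+e^{-(C_1+1)n}\mathbf 1_{\mathcal G}.$$

We estimate the three resulting contributions to the expectation in (7).

First, propositions 2.2 and 3.1 with $\zeta=r^{16}$ give

$$\mathbb E\big[\mathbf 1_{\mathcal R\cap\mathcal X}|h(x_K,x_K')|\big]\le2^{m+1}r^n+2^me^{Cn/\sqrt K-c_0n}.$$

Second, conditioning on $\mathcal F$ gives

$$e^{-(C_1+1)n}\,\mathbb E\big[\mathbf 1_{\mathcal G}|h(x_K,x_K')|\big]\le2^me^{-n}.$$

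Third, on a great circle $\chi$ is a trigonometric polynomial of degree at most $2J$, bounded by one. It is therefore bounded by $e^{2Jb}$ in the strip. Lemma 1.6(3), applied to $\varphi\chi$, yields

$$\big|\mathbb E[\mathbf 1_{\mathcal G}\chi(x_K)h(x_K,x'_K)]\big|\le\mathbb E\big[\mathbf 1_{\mathcal G}\|H(\varphi\chi)\|_\infty\big]\le e^{Cn}\sum_j\Big(\frac j{Mn}\Big)^me^{-bj/2}\le e^{C_2n}M^{-m}.$$

The constant $C_2$ depends on neither $K$ nor $M$. We choose $M$ so that the last expression is at most $e^{-n}$. Since $4^m\le e^{0.35c_0n}$, the quantity (7) is at most $e^{-c_0n/2}$ for large $K$. □

Let $\mathcal E$ be the range of $\Pi$, a space of polynomial functions on $\mathbb P$. The next proposition shows that neither the restriction to $\Omega_k$ nor the smoothing $S$ has much effect.

**Proposition 4.2**

With probability at least $1-e^{-cK^{-5}n}$, all $f\in\mathcal E$ and $1\le k\le K$ satisfy

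$$\|N_*^kf-S\mathcal N_kf\|_1\le e^{-cK^{-5}n}\|f\|_2 .$$

*Proof*

Put $\Theta=e^{K^{-5}n}$. Let $s(x)$ be the smaller of the least singular values of $L(x)$ and $B(x)$, with $s(x)=0$ if $L(x)$ has rank less than $n$. Let $Z$ be the set of $x_0$ for which

$$\Gamma(x_0,\dots,x_K)<1-K^{-5}\qquad\text{or}\qquad\min_{t<K}s(x_t)<2/\Theta .$$

Except with probability $e^{-n}$, the Bombieri–Weyl norm of $P$ is at most $n^{d+1}$. In that case $L$, its first two derivatives, and $B$ are bounded by $Cn^{d+1}$.

We claim that $\mathbb E|Z|\le e^{-cK^{-5}n}$. Proposition 2.1 handles the first condition. When $\Gamma(x_0,\dots,x_t)\ge1-K^{-5}$, lemmas 1.2 and 1.5 apply to the restriction of $L(x_t)$ to a fixed hyperplane. A small singular value of $L(x_t)$ therefore contributes at most $n^{O(1)}/\Theta$.

To treat $B(x_t)$, condition on $L(x_0),\dots,L(x_t)$ and suppose that $\Gamma(x_0,\dots,x_{t+1})\ge1-K^{-5}$. Write $x=x_t$ and $y=x_{t+1}$. Only the first term of (1) is still random. Let $\psi,\psi'$ be attached to $(x,[x_0,\dots,x_{t-1}])$ and $(y,[x_0,\dots,x_t])$. For a unit $u\perp x$, the form $F=\psi^{d-2}\psi'\langle\cdot,u\rangle$ has norm at most one and vanishes to second order at $x_0,\dots,x_t$. Moreover

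$$D^2F(x)(u,y)=\psi(x)^{d-2}\big(\psi'(y)+\psi'(u)\langle y,u\rangle\big)=1+|\langle y,u\rangle|^2+O(K^{-5/2}).$$

So the rows of the random part of $B(x)$ have covariance at least $cI$, and lemma 1.5 applies again. This proves the claim. By Markov's inequality, $|Z|\le e^{-cK^{-5}n}$ with the required probability, after decreasing $c$.

Now fix such a system, and set $\chi_0=\min(1,(\Theta s-1)_+)$. The map $N$ is represented by the projector $I-L^*(LL^*)^{-1}L$. Together with $L\,DN=-B$, this shows that $DN$, $DN^{-1}$ and $D^2N$ are bounded by $\Theta^C$ wherever $s>1/(2\Theta)$. The same bound holds there for $\nabla\log|\det DN|$, and $\chi_0$ is $\Theta^C$-Lipschitz.

For a Lipschitz function $g$, differentiate

$$N_*(\chi_0g)(y)=\sum_{N(x)=y}\frac{\chi_0(x)g(x)}{|\det DN(x)|}$$

along the local inverse branches, and change variables. We find that $N_*(\chi_0g)$ is Lipschitz and

$$\|\nabla N_*(\chi_0g)\|_1\le\Theta^C\big(\|g\|_1+\|\nabla g\|_1\big).$$

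Let $\tilde f$ be obtained from $f$ by $k$ applications of $g\mapsto N_*(\chi_0g)$. On $\mathcal E$ we have $\|\nabla f\|_2\le Cn\|f\|_2$. Lemma 1.6(1) then gives

$$\|\tilde f-S\tilde f\|_1\le3\sqrt r\,\Theta^{CK}\|f\|_2\le e^{-K^{-5}n}\|f\|_2 .$$

For initial points outside $Z$, all the cutoffs equal one. Hence both $N_*^kf$ and $\mathcal N_kf$ are within $|Z|^{1/2}\|f\|_2$ of $\tilde f$ in $L^1$. Since $S$ is a contraction of $L^1$, the proposition follows. □

## 5. Stability

We approximate $N_*^K$ by the operator

$$\mathcal A=\Pi S\mathcal N_K:\mathcal E\to\mathcal E .$$

**Proposition 5.1**

There are constants $c_3,C_3>0$, depending only on $d$ and $\omega$, with the following property. Put

$$\varepsilon=e^{-c_3K^{-5}n},\qquad Y=e^{C_3K^{-6}n}.$$

With probability at least $1-2e^{-K^{-6}n}$, all $f\in\mathcal E$ satisfy

$$\|N_*^Kf-\mathcal Af\|_1\le\varepsilon\|f\|_2,\tag{8}$$

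$$\|\mathcal Af\|_2\le Y\|f\|_1^{1/2}\|f\|_2^{1/2},\tag{9}$$

and all Borel sets $A$ and all $0\le k<K$ satisfy

$$|N^{-k}A|\le e^{C_3n/\sqrt K}|A|^{1/2}+\varepsilon.\tag{10}$$

*Proof*

Apply Markov's inequality to corollary 3.2 and proposition 4.1. With the stated probability, the conclusion of proposition 4.2 holds together with

$$\|\mathcal K\|_{L^4(\mathbb P\times\mathbb P)}\le e^{CK^{-6}n},\qquad\max_k\|S\mathcal N_k1\|_2\le e^{Cn/\sqrt K},\qquad\|(I-\Pi)S\mathcal N_KT\|_{\rm HS}\le e^{-c_0n/8},$$

where HS denotes the Hilbert–Schmidt norm. By lemma 1.6(2), the operator $T^{-1}$ has norm at most $e^{2MK^{-6}n}$ on $\mathcal E$, for each $L^q$ norm. Put $g=T^{-1}f$.

Inequality (8) follows from

$$N_*^Kf-\mathcal Af=(N_*^Kf-S\mathcal N_Kf)+(I-\Pi)S\mathcal N_KTg .$$

For (9), Hölder's inequality gives

$$\|\mathcal Af\|_2\le e^{2MK^{-6}n}\|T\mathcal N_KTg\|_2\le e^{2MK^{-6}n}\|\mathcal K\|_4\|g\|_{4/3}\le Y\|f\|_{4/3},$$

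and $\|f\|_{4/3}\le\|f\|_1^{1/2}\|f\|_2^{1/2}$.

Inequality (10) is trivial for $k=0$. For $k\ge1$, write $|N^{-k}A|=\int_AN_*^k1$, and use proposition 4.2 and the Cauchy–Schwarz inequality. □

We now prove part (1) of the main theorem. Fix $K$ so large that

$$(2C_3+2)K^{-6}\le\tfrac12c_3K^{-5},\qquad C_3K^{-1/2}+c_3K^{-5}\le\tfrac12\delta .$$

Put $c=K^{-6}/2$, and fix a system satisfying (8)–(10). Such systems have probability at least $1-e^{-cn}$. No more randomness is used.

Define $f_0=1$ and $f_{j+1}=\mathcal Af_j$. We claim that, for $j\le e^{cn}$,

$$\|f_j\|_2\le2Y^2,\qquad\|N_*^{jK}1-f_j\|_1\le2jY^2\varepsilon.\tag{11}$$

This is true for $j=0$. If it holds for $j$, then $\|f_j\|_1\le1+2jY^2\varepsilon\le2$, and (9) gives $\|f_{j+1}\|_2\le2Y^2$. Since $N_*$ is a contraction of $L^1$, inequality (8) shows that the error increases by at most $2Y^2\varepsilon$. This proves (11).

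Let $|A|\le e^{-\delta n}$. By (10) and the choice of $K$, we have $|N^{-k}A|\le2\varepsilon$ for $0\le k<K$. For $t=jK+k\le e^{cn}$, inequalities (11) give

$$|N^{-t}A|=\int_{N^{-k}A}N_*^{jK}1\le2Y^2\sqrt{2\varepsilon}+2jY^2\varepsilon .$$

Summing over $t\le e^{cn}$, we obtain at most

$$10\,e^{2cn}Y^2\sqrt\varepsilon\le10\,e^{-K^{-6}n}\le e^{-cn}.$$

This proves part (1). □

## 6. Application to initial points and to the classical homotopy method

We prove part (2) of the main theorem. Let $A_P$ be the union of the following four sets. Each has exponentially small expected measure.

- *The approximate zeros.* For such a point, the second and third undamped iterates make an angle smaller than $\pi/4$. So $\Gamma(x_0,\dots,x_K)\le1/2$, and proposition 2.1 with $\omega=1$ applies.
- *The points with $|\langle x,N(x)\rangle|>\epsilon$.* Apply proposition 2.1 with $K^{-5}<\epsilon^2$.
- *The points with $|\,\|P(x)\|^2-n|>\epsilon n$.* For fixed $x$, the vector $P(x)$ is standard Gaussian.
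- *The points with $\sin\operatorname{dist}(x,\xi)<(1-\epsilon)/\sqrt d$ for some zero $\xi$.* The expected number of zeros is $d^{\beta n/2}$, by Bézout's theorem over $\mathbb C$ and by [15] over $\mathbb R$. By lemma 1.4, each of the corresponding balls has measure at most $n^{O(1)}((1-\epsilon)^2/d)^\nu$.

Thus $\mathbb E|A_P|\le e^{-2\delta n}$ for some $\delta>0$, and $|A_P|\le e^{-\delta n}$ except with probability $e^{-\delta n}$. By part (1), the orbit of a uniform initial point meets $A_P$ by time $e^{cn}$ with probability at most $2e^{-cn}+e^{-\delta n}$.

The law of $P$ is invariant under linear isometries, and $N$ and $A_P$ transform accordingly. So this probability is the same for every fixed initial point. Decreasing $c$ completes the proof. □

A union bound shows that restarts do not help. Below, $c$ is the constant of part (2) for $\epsilon=1/2$.

**Corollary 6.1**

Fix $d\ge3$ and $0<\omega\le1$, and let $n$ be large. Choose at most $e^{cn/2}$ initial points independently of $P$. With probability at least $1-e^{-cn/2}$, none of their orbits meets an approximate zero within $e^{cn}$ steps.

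Finally let $\mathbb K=\mathbb C$, and consider the classical homotopy $tP+(1-t)Q$. Beltrán and Pardo [2] construct a random system $Q$ with a known zero $x_0$, independent of $P$. They prove that an adaptive subdivision of $[0,1]$, with one projective Newton step at each node, reaches an approximate zero of $P$ in $O\big(d^{3/2}n^2\binom{n+d}d\big)$ steps on average. Part (2) of the main theorem applies to the same initial point.

**Corollary 6.2**

Let $\mathbb K=\mathbb C$, fix $d\ge3$, and let $n$ be large. From $x_0$, the homotopy of [2] reaches an approximate zero of $P$ in $O(n^{d+2})$ Newton steps on average. From the same point, the projective Newton method applied directly to $P$ needs more than $e^{cn}$ steps, with probability at least $1-e^{-cn}$.

In particular, the projective Newton iteration from initial points chosen independently of the system does not solve Smale's 17th problem, even for cubic systems.
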